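\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\DY}{\mathcal{D}_Y}
\newcommand{\DN}{\mathcal{D}_N}

\title{Robust Quantum Advantage in Tolerant Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tal and Yuan proved that, for suitable distance parameters at gap $\eps$, tolerant
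$k$-junta testing takes $\poly(k,1/\eps)$ quantum queries but
$k^{\Omega(\log(1/\eps))}$ adaptive classical queries. We strengthen both halves of
their theorem.

On the quantum side, $O(k/\eps^2)$ Fourier samples suffice, down from
$\widetilde O(k/\eps^4)$. On the classical side, the lower bound survives almost this
entire quantum budget: for every constant $\gamma>0$, a tester that is given
$(k/\eps^2)^{1-\gamma}$ Fourier samples still needs $k^{\Omega(\log(1/\eps))}$ queries.
So does a tester that may make $\eps^{-(1-\gamma)/2}$ quantum queries of any kind. These
bounds come from a new family of hard functions, built from Gaussian processes with an
error-correcting code planted in their Fourier spectrum.

When the number of variables $n$ is close to $k$, the advantage is exponential. For
example, with $\eps=1/\log k$ and $n=k+O(\log\log k)$, the problem takes $O(\log^3k)$
quantum queries and $k^{\Theta(\log\log k)}$ classical ones. For unrestricted $n$, our
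separation remains quasi-polynomial.
\end{abstract}

\section{Introduction}

A function $f:\{0,1\}^n\to\{\pm1\}$ is a $k$-junta if some $k$ of its variables determine
its value. Fischer, Kindler, Ron, Safra, and Samorodnitsky~\cite{FKRSS04} showed that
juntas can be tested with a number of queries that does not grow with $n$. For a constant
distance parameter, the classical complexity is now known to be
$\Theta(k\log k)$~\cite{Bla09,Sag18}. The quantum complexity is $\Theta(\sqrt k)$, by work
of Bao, Gao, and Yao~\cite{BGY26} that sharpens~\cite{ABRW16,BKT20}.

\paragraph{Tolerant Testing.}
In the tolerant version of the problem~\cite{PRR06}, a $(k,\eps_1,\eps_2)$-tester has to
accept functions within distance $\eps_1$ of a $k$-junta and reject functions at distance
at least $\eps_2$ from all $k$-juntas, each with probability $2/3$. At constant gap,
non-adaptive classical testers need $2^{\widetilde\Theta(\sqrt k)}$
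queries~\cite{CDLNS24,NP24}. For adaptive ones, Chen, Patel, and Servedio~\cite{CPS26}
gave an upper bound of $2^{\widetilde O(k^{1/3})}$, and Chen and Patel~\cite{CP23} proved a
lower bound of $k^{\Omega(\log(1/(\eps_2-\eps_1)))}$.

A quantum algorithm can draw a \emph{Fourier sample}, that is, a set $S$ with probability
$\hat f(S)^2$, at the cost of one query. Bao, Liu, Yao, Ye, and Zhang~\cite{BLYYZ26} built
an efficient tolerant tester from this operation alone. Tal and Yuan~\cite{TY26} then
found parameters for which that tester is efficient and no classical tester is.

\begin{theorem}[{\cite[Theorem 1]{TY26}}]\label{thm:TY}
For $\eps>2^{-k^{0.99}}$ there are $\eps_1<\eps_2$ with $\eps_2-\eps_1=\eps$ such that
$(k,\eps_1,\eps_2)$-testing can be done with $\poly(k,1/\eps)$ non-adaptive quantum
queries and requires $k^{\Omega(\log(1/\eps))}$ adaptive classical queries.
\end{theorem}

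Their tester draws $O(k\log k\log(1/\eps)/\eps^4)$ Fourier samples. Their hard functions,
however, can be told apart with $O(\log k/\eps^2)$ samples, as we will see.
Theorem~\ref{thm:TY} therefore leaves room for an efficient tester that is classical except
for a handful of quantum queries. The known sample lower bounds for exact junta
testing~\cite{AS07,BGY26} do not exclude this, since that problem is classically easy.
\begin{quote}
\emph{How much quantum access does it take before tolerant junta testing becomes easy?}
\end{quote}

\subsection{Main Result}

For Fourier samples, we answer this question up to an arbitrarily small loss in the
exponent. Given $\eps\le2^{-12}$, let $\tau\in[2\eps,3\eps]$ solve $\tau-\tau^3=2\eps$, and
set
\begin{equation}\label{eq:params}
\eps_1=\frac{1-\tau}2,\qquad \eps_2=\frac{1-\tau^3}2,\qquad \lambda=\log(1/\eps).
\end{equation}
Then $\eps_2-\eps_1=\eps$, and the task is to tell correlation at least $\tau$ with some
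$k$-junta from correlation at most $\tau^3$ with all of them.

\begin{theorem}[Main Result]\label{thm:main}
For every $\gamma\in(0,1)$ there is $c>0$ such that the following hold whenever
$2^{-ck}\le\eps\le c$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For every $n$, there is a non-adaptive quantum $(k,\eps_1,\eps_2)$-tester that draws
$O(k/\eps^2)$ Fourier samples and makes no other query.
\item For $n\ge2k$, a $(k,\eps_1,\eps_2)$-tester that draws $q$ Fourier samples and makes
$m$ adaptive classical queries has
\[
q+m\ \ge\ \left(\frac{ck}{(1+\eps^{2-\gamma}q)\,\lambda}\right)^{c\lambda}.
\]
\item For $n\ge2k$, a $(k,\eps_1,\eps_2)$-tester that makes at most $\eps^{-(1-\gamma)/2}$
arbitrary quantum queries must make at least $(ck/\lambda)^{c\lambda}$ classical queries.
\end{enumerate}
\end{theorem}

Taking $q=0$ in (ii) recovers the lower bound of Theorem~\ref{thm:TY} for $\eps\le c$, and
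extends it down to $\eps=2^{-\Omega(k)}$. The main point is that $q$ can be large. If
$\eps>2^{-k^{0.99}}$ and $q\le(k/\eps^2)^{1-\gamma}$, then
\[
(1+\eps^{2-\gamma}q)\lambda\le k^{0.99}+k^{1-\gamma}\eps^\gamma\lambda=k^{1-\Omega(1)},
\]
so the total number of queries is still $k^{\Omega(\log(1/\eps))}$. For $\eps=1/k$, for
instance, $O(k^3)$ Fourier samples solve the problem, whereas $k^{2.99}$ samples must be
supplemented by $k^{\Omega(\log k)}$ classical queries. In particular, the bound in (i) is
nearly optimal in both $k$ and $\eps$ among testers based on Fourier sampling.

Tal and Yuan ask whether the speedup can be exponential. It can, if the number of variables
is close to $k$.

\begin{theorem}\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, there is $n=k+O(\lambda)$ such that, for
functions of $n$ variables:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $O(\log k/\eps^2)$ Fourier samples suffice for $(k,\eps_1,\eps_2)$-testing;
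\item at least $(ck/\lambda)^{c\lambda}$ classical queries are necessary, even given
$c\log(k/\lambda)/\eps^{2-\gamma}$ Fourier samples;
\item $k^{O(\lambda)}$ classical queries suffice.
\end{enumerate}
\end{theorem}

With $\eps=1/\log k$, this separates $O(\log^3k)$ quantum queries from
$k^{\Theta(\log\log k)}$ classical ones. For $\eps>2^{-k^{0.99}}$ and no samples, part (ii)
is already contained in the proof in~\cite{TY26}. What we add is the logarithmic upper
bound and its near-optimality. An exponential advantage for a different property, Fourier
dimensionality, was recently shown by Chen~\cite{Che26}.

We stress what is not proved here. For testers that must work for every $n$, the gap between
purely classical and quantum testers remains quasi-polynomial. We also obtain no
super-polynomial gap for constant $\eps_1,\eps_2$.

\subsection{Proof Overview}

\subsubsection{Quantum Tester}

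The testers of~\cite{BLYYZ26,TY26} estimate the Fourier weight of every candidate set of
variables to small additive error. We use a cruder rule: draw $O(t/\tau^2)$ samples, and
accept if some $t$ of them have a union of size at most $k$. Such a union can grow only $k$
times, so for $t=8k$ most of the $t$ samples must fall inside a set determined by earlier
ones. On a ``no'' instance each does so with probability at most $\tau^3$. Looking at unions
of Fourier samples goes back to At\i c\i{} and Servedio~\cite{AS07} and is developed
in~\cite{BGY26}. The counting step is the sample compression argument of Littlestone and
Warmuth~\cite{LW86}.

\subsubsection{Lower Bound}

\paragraph{Tal--Yuan's Proof.}
Following Chen and Patel~\cite{CP23}, Tal and Yuan hide a set $I$ of $O(\lambda)$ variables
in an otherwise random function. In each subcube spanned by $I$, they force the function to
be constant on the words of a code. A classical tester learns nothing until two of its
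queries differ on a large subset of $I$ and nowhere else. But there are only
$k^{O(\lambda)}$ choices for $I$, and a few Fourier samples single out the right one. To
resist many samples, the hidden set has to be large.

\paragraph{A Natural Attempt.}
Suppose we have a distribution $\mu_0$ on sets that rarely avoids any large set, and a
similar-looking distribution that avoids a large hidden set $I$ fairly often. The usual way
to turn them into Fourier spectra is an addressing function: at each address $a$, place a
parity $\chi_{S_a}$, with $S_a$ drawn from the distribution. This is useless here. By fixing
$a$, a classical tester reads off $S_a$ in $O(n)$ queries, and so it simulates Fourier
sampling.

\paragraph{Our Strategy.}
At each address we instead place the sign of a Gaussian process that superposes \emph{all}
parities, with variances given by the distribution. Classical queries then see only
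pairwise covariances, which are the biases of parities under that distribution.

We let $\mu_0$ be a sparse product distribution and split $I$ into $B=\Theta(\lambda)$
blocks, each of which a sample of $\mu_0$ meets with probability $1/2$. In the ``yes''
case, we condition the pattern of blocks that are met to lie in a small code with large
dual distance. The zero pattern becomes far more likely, which creates correlation with a
junta. Using a code to hide this gain from local tests is the idea of~\cite{TY26}. We apply
it to blocks of frequencies rather than to inputs.

\paragraph{Indistinguishability.}
The conditioning changes the bias of a parity noticeably only if the parity is short and yet
covers a sizable part of $I$. For a fixed parity this has probability exponentially small in
a quantity that grows with the block size. It therefore stays small after we condition on
many samples. The samples themselves are handled by a second moment calculation. The picture
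resembles statistical query lower bounds for planted bicliques~\cite{FGRVX17}. To stop the
tester from combining a sample with queries to the address it came from, we mask the
addresses with a Maiorana--McFarland bent function.

\subsection{Future Directions}

The two main questions of~\cite{TY26} remain open for unrestricted $n$: whether the
advantage can exceed quasi-polynomial, and whether it can be super-polynomial at constant
gap. Our results raise one more.

\begin{question}
Does Theorem~\ref{thm:main}(iii) hold with $k^{\Omega(1)}$ arbitrary quantum queries when
$\eps=k^{-o(1)}$?
\end{question}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and collects tools. Section~\ref{sec:lower} proves
the lower bounds, and Section~\ref{sec:tester} the upper bounds.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$, and $H_2$ is the binary entropy function. We identify strings in
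$\{0,1\}^N$ with subsets of $[N]$ and write $\chi_S(x)=(-1)^{|S\cap x|}$. For a distribution
$\mu$ on subsets of $[N]$, let $K_\mu(z)=\E_{S\sim\mu}[\chi_S(z)]$. The \emph{advantage} of
an algorithm between two input distributions is the absolute difference of its acceptance
probabilities.

\paragraph{Juntas.}
Let $\J_T$ be the set of Boolean functions that depend only on the variables in $T$, and let
$\J_k$ be the set of $k$-juntas. For a class $\mathcal F$, put
$\corr(f,\mathcal F)=\max_{g\in\mathcal F}\E_x[f(x)g(x)]$. The distance from $f$ to
$\mathcal F$ is $(1-\corr(f,\mathcal F))/2$. Let
$W_f(T)=\sum_{S\subseteq T}\hat f(S)^2$ be the probability that a Fourier sample lies
inside $T$.

\begin{fact}[\cite{FKRSS04,BLYYZ26,TY26}]\label{fact:weight}
$W_f(T)\le\corr(f,\J_T)\le\sqrt{W_f(T)}$.
\end{fact}
\begin{proof}
The function $F(x)=\E_y[f(y)\mid y_T=x_T]$ takes values in $[-1,1]$ and satisfies
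$\E|F|=\corr(f,\J_T)$ and $\E F^2=W_f(T)$.
\end{proof}

\paragraph{Quantum Query Algorithms.}
One quantum query produces one Fourier sample~\cite{BV97}. Testers may interleave their
quantum and classical queries freely, and all query counts are worst-case.

For a set $Z$ of inputs, write $f\setminus Z$ for the oracle that first measures whether the
query lies in $Z$ and then applies $f$. Let $\mathsf{Find}$ be the event that one of these
measurements answers yes.

\begin{fact}[Ambainis, Hamburg, and Unruh {\cite[Theorem 1 and Corollary 1]{AHU19}}]
\label{fact:o2h}
Let $(f,f',Z,y)$ be jointly distributed, with $f=f'$ outside $Z$, and let $\mathcal A(y)$
make $q$ quantum queries. The probability $P$ of $\mathsf{Find}$ is the same for
$\mathcal A^{f\setminus Z}(y)$ and $\mathcal A^{f'\setminus Z}(y)$, and
\[
\bigl|\Pr[\mathcal A^{f}(y)=1]-\Pr[\mathcal A^{f'}(y)=1]\bigr|\le2\sqrt{(q+1)P}.
\]
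If $Z$ is independent of $(f,y)$, then $P\le4q\max_x\Pr[x\in Z]$.
\end{fact}

\paragraph{Error-Correcting Codes.}
We use the linear form of the Gilbert--Varshamov bound.

\begin{fact}\label{fact:gv}
For $\alpha\in(0,1/2)$ and $B\ge1$, there is a linear code $C\subseteq\mathbb F_2^B$ of
dimension at most $\lceil H_2(\alpha)B\rceil$ such that every nonzero word of $C^\perp$ has
weight greater than $\alpha B$.
\end{fact}
\begin{proof}
Take the span of $\lceil H_2(\alpha)B\rceil$ random vectors. A fixed nonzero word lies in
$C^\perp$ with probability at most $2^{-H_2(\alpha)B}$, and fewer than $2^{H_2(\alpha)B}$
nonzero words have weight at most $\alpha B$.
\end{proof}

\paragraph{Gaussian Vectors.}
By Sheppard's formula (see~\cite{OD14}), centered jointly Gaussian variables $X,Y$ with
correlation coefficient $\rho$ satisfy $\E[\sgn(X)\sgn(Y)]=\frac2\pi\arcsin\rho$. We also
need a multiplicative comparison of orthant probabilities.

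\begin{lemma}\label{lem:orthant}
Let $\Sigma,\Sigma'$ be $m\times m$ covariance matrices whose entries differ by at most
$\delta$, with $\Sigma\succeq\mathrm{Id}$. Then every orthant $O$ satisfies
$\Pr[\mathcal N(0,\Sigma')\in O]\ge(1-m^2\delta)\Pr[\mathcal N(0,\Sigma)\in O]$.
\end{lemma}
\begin{proof}
We may assume $\eta:=m\delta<1$. Then $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$.
Comparing determinants and quadratic forms shows that the density of $\mathcal N(0,\Sigma')$
is everywhere at least $(\frac{1-\eta}{1+\eta})^{m/2}\ge(1-\eta)^m\ge1-m^2\delta$ times that
of $\mathcal N(0,(1-\eta)\Sigma)$. Rescaling a Gaussian vector does not change the
probability of an orthant.
\end{proof}

\section{Lower Bound}\label{sec:lower}

This section proves parts (ii) and (iii) of Theorem~\ref{thm:main} and part (ii) of
Theorem~\ref{thm:exp}. We fix $\gamma$ and take $c$ sufficiently small in terms of $\gamma$.
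Since $2^{-ck}\le\eps\le c$, each of $k$, $\lambda$, and $k/\lambda$ then exceeds any
prescribed function of $\gamma$. We use this without further comment.

Section~\ref{sec:hard} defines the hard distributions and bounds their correlation with
juntas. Section~\ref{sec:indist} shows that they look alike, and
Section~\ref{sec:together} chooses the parameters.

\subsection{Hard Distributions}\label{sec:hard}

Let $\alpha\in(0,1/2)$ satisfy $H_2(\alpha)=\gamma/24$, and put
\[
B=\lceil12\log(1/\tau)\rceil+2,\qquad d=\lfloor\alpha B\rfloor.
\]
Then $\lambda\le B\le12\lambda$ and $\alpha B/2\le d\le B/2$. Fix a code $C$ from
Fact~\ref{fact:gv}, and let $\beta=1/|C|\ge\eps^{\gamma/2}/2$.

The construction has three free parameters: a block size $b\ge1$ with $\ell:=Bb\le k$, and
two probabilities $\theta,\omega\in(0,1]$ with
\begin{equation}\label{eq:strength}
\omega\sqrt{\theta\beta}=3\tau.
\end{equation}
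Put $r=\lfloor k/4\rfloor$ and $N=k+\ell-2r\ge k/2$. Our functions have $2r$ \emph{address}
variables and $N$ \emph{data} variables, so $n=k+\ell\le2k$. The bounds carry over to larger
$n$, because dummy variables affect neither the correlation with $\J_k$ nor the Fourier
samples.

\paragraph{The spectra.}
Let $p=1-2^{-1/b}$, so that $\frac1{2b}\le p\le\frac12$. Let $\mu_0$ include each element of
$[N]$ independently with probability $p$. Let $I_1,\dots,I_B$ be uniformly random disjoint
$b$-subsets of $[N]$. We write $I$ both for this tuple and for its union.

The \emph{pattern} of $S\subseteq[N]$ is the vector $w\in\mathbb F_2^B$ with $w_i=1$ if and
only if $S$ meets $I_i$. Under $\mu_0$ the pattern is uniform. Let $\nu_I$ be $\mu_0$
conditioned on $w\in C$. Its density with respect to $\mu_0$ is
\begin{equation}\label{eq:density}
\Lambda_I(S)=\sum_{v\in C^\perp}\ \prod_{i\in v}(-1)^{w_i}\ \in[0,2^B].
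\end{equation}
Finally, let $\mu_I=(1-\theta)\mu_0+\theta\nu_I$.

\paragraph{The functions.}
For a distribution $\mu$ on subsets of $[N]$, a \emph{$\mu$-function} is the random function
$g=\sgn(G)$ on $\{0,1\}^N$, where
\[
G(x)=\sum_{S\subseteq[N]}\sqrt{\mu(S)}\,\xi_S\,\chi_S(x)+\zeta_x
\]
and all $\xi_S,\zeta_x$ are independent standard Gaussians. Note that
\begin{equation}\label{eq:cov}
\E[G(x)G(x')]=K_\mu(x\oplus x')+\mathbf 1[x=x'].
\end{equation}

\begin{definition}\label{def:hard}
Draw $I$ and a uniform permutation $\pi$ of $\{0,1\}^r$, and \emph{mark} each address
$a\in\{0,1\}^r$ independently with probability $\omega$. Then draw independent functions
$g_a$ as follows.
\begin{itemize}[noitemsep]
\item $\DN$: every $g_a$ is a $\mu_0$-function.
\item $\DY$: $g_a$ is a $\mu_I$-function if $a$ is marked, and a $\mu_0$-function otherwise.
\end{itemize}
In both cases, for $a,u\in\{0,1\}^r$ and $x\in\{0,1\}^N$, set
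$f(a,u,x)=(-1)^{\langle\pi(a),u\rangle}g_a(x)$.
\end{definition}

Averaging over $u$ first gives $\hat f(V,U,S)=2^{-r}\chi_V(a)\,\hat g_a(S)$ with
$a=\pi^{-1}(U)$. Hence a Fourier sample of $f$ is generated as follows:
\begin{equation}\label{eq:sample}
\text{draw $V,U$ uniformly, and let $S$ be a Fourier sample of $g_{\pi^{-1}(U)}$.}
\end{equation}
The next claim describes the last step on average.

\begin{claim}\label{claim:spectrum}
There are constants $c_i\ge0$, indexed by odd $i$, with $\sum_ic_i=1/3$ and
$\sum_i i\,c_i<1$, such that the following holds for every $\mu$. A Fourier sample of a fresh
$\mu$-function is a uniform set with probability $2/3$, and the symmetric difference of $i$
independent samples of $\mu$ with probability $c_i$.
\end{claim}
\begin{proof}
Define $c_i$ by $\frac2\pi\arcsin(y/2)=\sum_ic_iy^i$. The value and the derivative at $y=1$
are $1/3$ and $2/(\pi\sqrt3)<1$. Let $\sigma(S)=\E[\hat g(S)^2]$. By~\eqref{eq:cov} and
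Sheppard's formula,
\[
K_\sigma(z)=\E_{g,x}[g(x)g(x\oplus z)]=\sum_ic_iK_\mu(z)^i+\tfrac23\,\mathbf 1[z=0].
\]
The mixture in the claim has the same transform, so it equals $\sigma$.
\end{proof}

We now check that the two distributions lie on the correct sides of the promise.

\begin{claim}\label{claim:no}
For $f\sim\DN$, we have $\corr(f,\J_k)\le\tau^3$ with probability at least $0.99$.
\end{claim}
\begin{proof}
Fix $R\subseteq[N]$ with $|R|\ge\ell/2$, and let
$X_a=\sum_{S\cap R=\emptyset}\hat g_a(S)^2\in[0,1]$. For $\mu=\mu_0$, every component of the
mixture in Claim~\ref{claim:spectrum} is a product distribution with marginals in $[p,1/2]$.
Therefore $\E X_a\le(1-p)^{\ell/2}=2^{-B/2}$. By Hoeffding's inequality, the average of $X_a$
over $a$ exceeds $2^{1-B/2}$ with probability at most $\exp(-2^{r-B})$. Since $r-B\ge k/8$
and there are at most $2^{2k}$ sets $R$, with probability $0.99$ this happens for no $R$.

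Suppose so, and let $|T|=k$. Then $T$ omits $\ell$ variables. If at least half of them are
data variables, \eqref{eq:sample} gives $W_f(T)\le2^{1-B/2}$. Otherwise at least half are
address variables, and $W_f(T)\le2^{-\ell/2}\le2^{-B/2}$ because $(V,U)$ is uniform. By
Fact~\ref{fact:weight}, $\corr(f,\J_T)\le2^{1/2-B/4}\le\tau^3$.
\end{proof}

\begin{claim}\label{claim:yes}
For $f\sim\DY$, we have $\corr(f,\J_k)\ge\tau$ with probability at least $0.99$.
\end{claim}
\begin{proof}
Fix $I$. Write $g_a=\sgn(G_a)$, and let $G'_a$ consist of the terms
$\sqrt{\mu(S)}\xi_S\chi_S$ of $G_a$ with $S\cap I=\emptyset$. The function
$(-1)^{\langle\pi(a),u\rangle}\sgn(G'_a(x))$ ignores $I$, so it is a $k$-junta. Its
correlation with $f$ is the average of the independent variables
$X_a=\E_x[g_a(x)\sgn(G'_a(x))]\in[-1,1]$.

If $\rho$ is the variance of $G'_a(x)$, then $G_a(x)$ and $G'_a(x)$ have correlation
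coefficient $\sqrt{\rho/2}$. At a marked address,
$\rho\ge\theta\,\nu_I(w=0)=\theta\beta$. Sheppard's formula and~\eqref{eq:strength} give
\[
\E X_a\ge\omega\cdot\tfrac2\pi\sqrt{\theta\beta/2}\ge1.35\,\tau.
\]
By Hoeffding's inequality, the average is below $\tau$ with probability at most
$\exp(-2^r\tau^2/20)\le0.01$.
\end{proof}

It follows that every $(k,\eps_1,\eps_2)$-tester has advantage at least $0.3$ between $\DY$
and $\DN$.

\subsection{Indistinguishability}\label{sec:indist}

We first show that a few coordinates of $S$ say little about the conditioning. Expectations
over $S$ are taken under $\mu_0$.

\begin{claim}\label{claim:local}
Fix $I$ and $J\subseteq[N]$, and let $t=|I\cap J|$. The variance of
$\E[\Lambda_I\mid S\cap J]$ is zero if $t\le d$. It is at most $(et/(bd))^d$ if
$et/(bd)\le1/2$.
\end{claim}
\begin{proof}
Let $t_i=|I_i\cap J|$ and $y_i=2^{t_i/b}-1\le t_i/b$. The variables
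$Y_i=\E[(-1)^{w_i}\mid S\cap J]$ are independent. With probability $1/(1+y_i)$, the set $S$
avoids $I_i\cap J$ and $Y_i=y_i$. Otherwise $Y_i=-1$. Thus $\E Y_i=0$ and $\E Y_i^2=y_i$.
By~\eqref{eq:density}, the variance in question is
\[
\sum_{v\in C^\perp\setminus\{0\}}\ \prod_{i\in v}y_i.
\]
Every $v$ in this sum has weight greater than $d$. If $t\le d$, at most $d$ of the $y_i$ are
nonzero and the sum vanishes. In general it is at most
$\sum_{j>d}(t/b)^j/j!\le\sum_{j>d}(et/(bd))^j$, which gives the second bound.
\end{proof}

Let $\Delta_I(z)=K_{\nu_I}(z)-K_{\mu_0}(z)$. We call the construction
\emph{$(\delta,\kappa)$-hiding} if, for every $z$ and for independent $I,I'$,
\[
\Pr_I\bigl[|\Delta_I(z)|>\delta\bigr]\le\kappa
\qquad\text{and}\qquad
\Pr_{I,I'}\bigl[\E_S[\Lambda_I\Lambda_{I'}]>1+\delta\bigr]\le\kappa.
\]

\begin{lemma}\label{lem:hiding}
\begin{enumerate}[label=(\alph*),noitemsep]
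\item Let $h\ge1$ and $s\ge2$ be integers with $100s^4Bh\le\alpha k$. For $b=3hs$, the
construction is $(s^{-d/2},s^{-dh})$-hiding.
\item For $b=1$, the construction is $(0,(11B/(\alpha k))^d)$-hiding.
\end{enumerate}
\end{lemma}
\begin{proof}
We use three observations. First, $\Lambda_I$ depends only on $S\cap I$, so
\begin{equation}\label{eq:delta}
\Delta_I(z)=(1-2p)^{|z\setminus I|}\cdot\E_S\bigl[(\Lambda_I-1)\chi_S(z\cap I)\bigr].
\end{equation}
The last expectation is bounded in absolute value by $2$, and also by the standard deviation
of $\E[\Lambda_I\mid S\cap z]$.

Second, $\Lambda_I$ and $\Lambda_{I'}$ are independent given $S\cap J$, where $J=I\cap I'$.
By Cauchy--Schwarz, $\E_S[\Lambda_I\Lambda_{I'}]-1$ is at most the bound of
Claim~\ref{claim:local} for $t=|I\cap I'|$.

Third, for every fixed $Z\subseteq[N]$ and $1\le t\le\ell$,
\begin{equation}\label{eq:overlap}
\Pr_I[|Z\cap I|\ge t]\le\binom{\ell}{t}\Bigl(\frac{|Z|}N\Bigr)^t
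\le\Bigl(\frac{e\ell|Z|}{tN}\Bigr)^t.
\end{equation}

(a) Take $t=dh$, and note that $\ell=3Bhs\le k$. For $|Z|\le s\ell$, the base
in~\eqref{eq:overlap} is at most $100s^3Bh/(\alpha k)\le1/s$. So $|Z\cap I|<t$ except with
probability $s^{-dh}$. In that case the variance in Claim~\ref{claim:local} is at most
$(e/(3s))^d\le s^{-d}$. Taking $Z=I'$ proves the second requirement, and taking $Z=z$ proves
the first when $|z|\le s\ell$. If $|z|>s\ell$, then~\eqref{eq:delta} and $2p\ge1/b$ give
\[
|\Delta_I(z)|\le2e^{-(s-1)B}\le2s^{-B}\le s^{-d/2}\qquad\text{for every }I.
\]

(b) Here $p=1/2$ and $\ell=B$. By~\eqref{eq:delta}, $\Delta_I(z)=0$ whenever $|z|>B$. For
$|Z|\le B$, inequality~\eqref{eq:overlap} shows that $|Z\cap I|<d$ except with probability
$(11B/(\alpha k))^d$. In that case the variance in Claim~\ref{claim:local} is zero. Take
$Z=z$ and $Z=I'$.
\end{proof}

Next we analyze an idealized problem, the \emph{$(j,m)$-game}. The player is told which
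addresses are marked. It receives $j$ sets, drawn from $\nu_I$ in the ``yes'' case and from
$\mu_0$ in the ``no'' case. Given $I$, these sets are independent of each other and of the
functions $g_a$. The player then makes $m$ adaptive queries to values $g_a(x)$.

\begin{lemma}\label{lem:game}
If the construction is $(\delta,\kappa)$-hiding, then every player of the $(j,m)$-game has
advantage at most
\[
\eta(j,m):=m^2\delta+m^22^{Bj}\kappa+\sqrt{(1+\delta)^j-1+2^{Bj}\kappa}.
\]
\end{lemma}
\begin{proof}
Fix the marked addresses and the player's coins, and assume that its queries are distinct and
that $m^2\delta\le1$. A transcript consists of the sets $\mathbf S=(S_1,\dots,S_j)$ and the
$m$ answers. It determines the queries. Let $P_Y$ and $P_N$ be its probabilities in the two
cases. Write $\Lambda_I(\mathbf S)=\prod_i\Lambda_I(S_i)\le2^{Bj}$ and
$\overline\Lambda(\mathbf S)=\E_I\Lambda_I(\mathbf S)$.

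Call $I$ \emph{good} for the transcript if $|\Delta_I(x\oplus x')|\le\delta$ for all queried
data points $x,x'$. At most an $m^2\kappa$ fraction of the $I$ are not good. The probability
of the given answers is an orthant probability for the Gaussian vector of queried values
$G_a(x)$. By~\eqref{eq:cov}, its covariance matrix in the ``no'' case dominates the identity.
For good $I$, the covariance matrix in the ``yes'' case differs from it by at most
$\theta\delta\le\delta$ in each entry. Lemma~\ref{lem:orthant} therefore gives
\[
\frac{P_Y}{P_N}\ge(1-m^2\delta)\,\E_I\bigl[\Lambda_I(\mathbf S)\mathbf 1[I\text{ good}]\bigr].
\]
The expectation is at least $\overline\Lambda(\mathbf S)-m^22^{Bj}\kappa$, and so
\[
1-P_Y/P_N\le m^2\delta+m^22^{Bj}\kappa+|1-\overline\Lambda(\mathbf S)|.
\]
The total variation distance is the expectation of $\max(0,1-P_Y/P_N)$ in the ``no'' case. To
finish, apply Cauchy--Schwarz to the last term, using $\E\overline\Lambda=1$ and
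\[
\E_{\mathbf S}\bigl[\overline\Lambda(\mathbf S)^2\bigr]
=\E_{I,I'}\bigl[(\E_S[\Lambda_I\Lambda_{I'}])^j\bigr]\le(1+\delta)^j+2^{Bj}\kappa.\qedhere
\]
\end{proof}

It remains to reduce actual testers to the game. For Fourier samples we mark every address
and make $\theta$ small.

\begin{lemma}\label{lem:samples}
Let $\omega=1$, and suppose the construction is $(\delta,\kappa)$-hiding. An algorithm that
draws $q$ Fourier samples and makes $m$ classical queries, with $q+m\le2^{r/2}/20$, has
advantage at most $\eta(\lfloor100\theta q\rfloor,m)+0.04$ between $\DY$ and $\DN$.
\end{lemma}
\begin{proof}
We may hand over all samples at the start. Let $\mu$ be $\mu_I$ or $\mu_0$, according to the
case. Consider a modified experiment in which the $i$-th sample is $(V_i,U_i,S_i)$, where
$V_i,U_i$ are uniform and $S_i$ is a Fourier sample of a fresh $\mu$-function $g'_i$.
Classical queries are still answered by $f$.

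The $U_i$ are distinct except with probability $q^2/2^r$. When they are, replacing each
$g_{\pi^{-1}(U_i)}$ by $g'_i$ inside $f$ yields the real experiment, by~\eqref{eq:sample}.
The two runs agree unless the algorithm queries an address $a$ with
$\pi(a)\in\{U_1,\dots,U_q\}$. In the modified experiment, the view depends on $\pi$ only
through its values at addresses already queried. So this happens with probability at most
$mq/(2^r-m)$. Altogether the modification changes each acceptance probability by at most
$0.01$.

By Claim~\ref{claim:spectrum}, the sets $S_i$ can be generated from at most $q$ samples of
$\mu$ in expectation. To generate a sample of $\mu$, toss a coin with bias $\theta$. On tails,
sample from $\mu_0$. On heads, use the next set supplied by the game. By Markov's inequality,
$\lfloor100\theta q\rfloor$ supplied sets are enough except with probability $0.01$. A player
who chooses $\pi$ itself can thus simulate the modified experiment up to error $0.01$ in each
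case. Now apply Lemma~\ref{lem:game}.
\end{proof}

For arbitrary quantum queries we make the marked addresses rare instead.

\begin{lemma}\label{lem:quantum}
Suppose the construction is $(\delta,\kappa)$-hiding, and let $\eta=\eta(0,m)$. An algorithm
that makes $q$ quantum and $m$ classical queries has advantage at most
$\eta+4\sqrt{(q+1)(4q\omega+\eta)}$ between $\DY$ and $\DN$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of inputs $(a,u,x)$ with $a$ marked. Obtain $f'$ from $f$ by replacing
$g_a$ with a fresh $\mu_0$-function at every marked address. We view the algorithm as
$\mathcal A^f(y)$, where the input $y$ is the truth table of $f$ and is used only to answer
the classical queries.

A player of the $(0,m)$-game can generate $\pi$ and $f'$ by itself, since it knows the marked
addresses and the other functions $g_a$ do not depend on $I$. It can therefore simulate both
$\mathcal A^{f'}(y)$ and $\mathcal A^{f'\setminus Z}(y)$, spending a query only when
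$\mathcal A$ makes a classical query to a marked address. By Lemma~\ref{lem:game}, the
acceptance probability of $\mathcal A^{f'}(y)$ differs by at most $\eta$ between the two
cases. The same holds for the probability of $\mathsf{Find}$.

Under $\DN$, the set $Z$ is independent of $f$, so Fact~\ref{fact:o2h} bounds the probability
of $\mathsf{Find}$ by $4q\omega$. Under $\DY$ it is then at most $4q\omega+\eta$. By
Fact~\ref{fact:o2h} again, replacing the quantum oracle $f'$ by $f$ changes the acceptance
probability by at most $2\sqrt{(q+1)(4q\omega+\eta)}$ in each case.
\end{proof}

\subsection{Putting Everything Together}\label{sec: together}\label{sec:together}

We use two solutions of~\eqref{eq:strength}. Since $\tau\le3\eps$ and
$\beta\ge\eps^{\gamma/2}/2$, they satisfy
\begin{align}
\omega&=1, & \theta&=9\tau^2/\beta\le\eps^{2-\gamma}/100;\label{eq:A}\\
\theta&=1, & \omega&=3\tau/\sqrt\beta\le\eps^{1-\gamma}/10^5.\label{eq:B}
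\end{align}
We also use the inequality $(k/B)^B\le e^{k/e}$, which gives
\begin{equation}\label{eq:small}
(k/B)^{B/16}\le2^{k/29}\le2^{r/2}/40.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use~\eqref{eq:A}. Put $j=\lfloor100\theta q\rfloor$ and $h=j+1\le1+\eps^{2-\gamma}q$, and let
\[
X=\frac{k}{(1+\eps^{2-\gamma}q)\lambda},\qquad s=\bigl\lfloor(\alpha X/1200)^{1/4}\bigr\rfloor.
\]
If $cX\le1$ there is nothing to prove. Otherwise $X$ is large, so $s\ge X^{1/5}$ and
$s\ge2^{32/\alpha}$. In particular $2^B\le s^{d/2}$. Since $B\le12\lambda$, we have
$100s^4Bh\le\alpha k$. Thus Lemma~\ref{lem:hiding}(a) applies, with $\delta=s^{-d/2}$ and
$2^{Bj}\kappa\le s^{-dh/2}\le s^{-d/2}$.

Suppose that $q+m\le s^{d/8}$. As $j\le q$, we have $(1+\delta)^j-1\le2j\delta$, and hence
\begin{equation}\label{eq:eta}
\eta(j,m)\le2s^{-d/4}+\sqrt{3s^{-d/4}}\le4s^{-d/8}\le0.01.
\end{equation}
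Moreover $s^{d/8}\le(k/B)^{B/16}$, so by~\eqref{eq:small} Lemma~\ref{lem:samples} applies. It
bounds the advantage by $0.05$, whereas a tester has advantage at least $0.3$. Therefore
\[
q+m>s^{d/8}\ge X^{\alpha\lambda/80}\ge(cX)^{c\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Use~\eqref{eq:B}. Take $h=1$ and $X=k/\lambda\ge1/c$, and define $s$ as above. Suppose that
$m\le s^{d/8}$. As in~\eqref{eq:eta}, $\eta:=\eta(0,m)\le4s^{-d/8}$. This is at most
$4\eps^2$, because $s\ge2^{32/\alpha}$ and $d\ge\alpha\lambda/2$. For
$q\le\eps^{-(1-\gamma)/2}$ we obtain
\[
(q+1)(4q\omega+\eta)\le8\cdot10^{-5}+8\eps\le10^{-4}.
\]
Lemma~\ref{lem:quantum} then bounds the advantage by $0.05$. So a tester has
$m>s^{d/8}\ge(ck/\lambda)^{c\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(ii)]
Use~\eqref{eq:A} with $b=1$, so that $n=k+B$. Let $Y=\alpha k/(132\lambda)$, which lies
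between $(k/\lambda)^{1/2}$ and $k/B$. By Lemma~\ref{lem:hiding}(b), the construction is
$(0,Y^{-d})$-hiding. If $q\le c\log(k/\lambda)/\eps^{2-\gamma}$, then
$j=\lfloor100\theta q\rfloor\le c\log(k/\lambda)$, and so
$2^{Bj}\le(k/\lambda)^{2cd/\alpha}\le Y^{d/2}$.

Suppose that $m\le Y^{d/8}$. Then $\eta(j,m)\le2Y^{-d/4}\le0.01$. Also $m\le2^{r/2}/40$
by~\eqref{eq:small}, and $q\le2^{2ck}\log k\le2^{r/2}/40$. Lemma~\ref{lem:samples} bounds the
advantage by $0.05$. So a tester has $m>Y^{d/8}\ge(ck/\lambda)^{c\lambda}$.
\end{proof}

\section{Quantum Tolerant Junta Tester}\label{sec:tester}

A single algorithm gives both quantum upper bounds. As in~\cite{BLYYZ26,TY26}, we bound its
queries and not its running time.

\begin{theorem}\label{thm:tester}
Let $\tau\le2^{-10}$ and $1\le k\le n$, and put
\[
t=\min\left\{8k,\ 2+\left\lceil\frac{2\log\binom nk}{\log(1/\tau)}\right\rceil\right\}.
\]
Then $O(t/\tau^2)$ Fourier samples suffice to distinguish $\corr(f,\J_k)\ge\tau$ from
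$\corr(f,\J_k)\le\tau^3$ with probability at least $2/3$.
\end{theorem}

\begin{center}
\fbox{\parbox{0.85\textwidth}{
\textbf{Algorithm 1} (Quantum tolerant junta tester)
\begin{enumerate}[noitemsep,topsep=3pt]
\item Draw $M=\lceil4t/\tau^2\rceil$ Fourier samples of $f$.
\item Accept if some $t$ of the $M$ samples have a union of size at most $k$. Otherwise reject.
\end{enumerate}}}
\end{center}

\begin{proof}
Suppose first that $\corr(f,\J_k)\ge\tau$. By Fact~\ref{fact:weight}, some $k$-set $T$ has
$W_f(T)\ge\tau^2$. The number of samples inside $T$ is binomial with mean at least $4t\ge8$.
By Chebyshev's inequality, it is below $t$ with probability at most $2/9$.

Suppose next that $\corr(f,\J_k)\le\tau^3$. By Fact~\ref{fact:weight}, $W_f(T)\le\tau^3$
whenever $|T|\le k$. Let $P$ be the probability that $t$ independent samples have a union of
size at most $k$. Since $M\le5t/\tau^2$, the algorithm accepts with probability at most
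\[
\binom MtP\le(14/\tau^2)^tP.
\]
We bound $P$ according to which term defines $t$, using $28\tau\le\sqrt\tau$.

If $t$ is the second term, a union bound over $T$ gives $P\le\binom nk\tau^{3t}$. The
acceptance probability is then at most $\binom nk\tau^{t/2}\le\tau$.

If $t=8k$, reveal the samples one at a time. Call a sample \emph{idle} if the earlier samples
have a union of size at most $k$ that contains it. Given the past, a sample is idle with
probability at most $\tau^3$. If the final union has size at most $k$, it has grown at most
$k$ times, so at least $t-k$ samples are idle. Hence $P\le2^t\tau^{3(t-k)}$, and the
acceptance probability is at most $(28\tau)^t\tau^{-3k}\le\tau^k$.
\end{proof}

Theorem~\ref{thm:main}(i) follows from $t\le8k$. For $n=k+B$ we have
$\log\binom nk\le B\log n$ and $B=O(\log(1/\tau))$, so $t=O(\log k)$. This proves
Theorem~\ref{thm:exp}(i). The hard functions of~\cite{TY26} for these parameters also have
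$k+O(\lambda)$ relevant variables, which justifies our remark about them in the introduction.

Finally, $W_f(T)=\E[f(x)f(y)]$, where $x$ and $y$ are uniform subject to $x_T=y_T$. So
$O(\tau^{-4}\log\binom nk)$ classical queries per set suffice to estimate $W_f(T)$ to within
$\tau^2/4$ for all $k$-sets $T$ at once, with probability $2/3$. By Fact~\ref{fact:weight},
comparing the largest estimate with $\tau^2/2$ solves the problem. For $n=k+B$ this takes
$k^{O(\lambda)}$ queries in total, which proves Theorem~\ref{thm:exp}(iii).

\end{document}
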